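# EXACT BAHADUR-KIEFER LAWS FOR THE BOOTSTRAP WITH I.I.D. WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bahadur-Kiefer process of a uniform sample bootstrapped by one sequence of i.i.d. nonnegative weights with mean one and finite positive variance. We prove an almost sure ratio law of Kiefer's type for its sup-norm, and show that this law holds if and only if a generic weight satisfies $\mathbb E[Z^4/\log^2(e+Z)]<\infty$. We also obtain the exact law of the iterated logarithm and the limit distribution, each under its own necessary and sufficient condition on the weights, and a Chung-type law under a sufficient one. At the critical tail an independent Fréchet variable enters the limit. These results replace upper bounds stated by Alvarez-Andrade and Bouzebda under an exponential moment condition. For weights of unit variance, their bounds fail for the process they consider and hold with equality for its rank version.

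*2000 Mathematics Subject Classification.* Primary 60F15; Secondary 60F17, 62G09, 62G30.

*Key words and phrases.* Weighted bootstrap; Bahadur-Kiefer process; Quantile process; Law of the iterated logarithm; Small deviations.

## 1. Introduction

The bootstrap of [7] replaces the equal masses of the empirical distribution by random ones. Normalized i.i.d. variables are a convenient choice of masses. They give the Bayesian bootstrap of [16] in the exponential case, and they belong to the general scheme of [14]. To first order, the resulting empirical and quantile processes imitate the original ones; see [14] for weak convergence and [1] for strong approximations. This paper concerns the second order, where the natural object is the sum of the empirical and quantile processes.

For a uniform sample this sum is the Bahadur-Kiefer process $R_n$. It was introduced in [4], and its exact size was found in [11]. The almost sure ratio law announced in [11] was proved in [18] (upper half) and [5] (lower half), and [8] gave an elementary proof. An analogue for partial sums and renewal processes with a finite fourth moment appears in [5], and [6] studied that problem when the fourth moment is infinite. A recent extension to directional quantiles is [3]. For the bootstrap, [9] derived Bahadur representations of resampled quantile estimates.

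The closest work is [2]. Among several topics, it treats the sum $R_{n,\mathscr W}$ of the weighted bootstrap empirical and quantile processes, for positive weights with mean one, variance one and a finite exponential moment. Write $\|\cdot\|$ for the sup-norm on $[0,1]$ and $\log_{(2)}=\log\log$. Theorems 5.1 and 5.2 of [2] assert that, almost surely,

$$\|R_{n,\mathscr W}-R_n\|=O(n^{-1/2}\log n),\tag{1.1}$$

$$\limsup_{n\to\infty}\frac{n^{1/4}\|R_{n,\mathscr W}\|}{(\log n)^{1/2}(\log_{(2)}n)^{1/4}}\le 2^{-1/4},\qquad \liminf_{n\to\infty}\frac{n^{1/4}(\log_{(2)}n)^{1/4}\|R_{n,\mathscr W}\|}{(\log n)^{1/2}}\le \frac{\pi^{1/2}}{8^{1/4}}.\tag{1.2}$$

We determine the exact behavior of these quantities, and it shows that (1.1) and (1.2) need correction. Under the assumptions of [2], and with the sign convention explained in Remark 4.1, the difference in (1.1) has the same order as $R_n$ itself. The upper limit in (1.2) equals $(5/2)^{1/4}$, and the lower limit is the fourth root of a Dirichlet eigenvalue of a parallelogram. The constants in (1.2) are attained by a version of $R_{n,\mathscr W}$ on the rank scale.

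We also allow any finite positive variance and remove the exponential moment. For the almost sure ratio law, the law of the iterated logarithm and the limit distribution, we find the necessary and sufficient condition on the weights. All three conditions are weaker than a finite fourth moment. We know of no earlier exact almost sure law for $\|R_{n,\mathscr W}\|$, even with bounded weights. As in [2], one sequence of i.i.d. weights serves for all $n$. Multinomial weights are not treated.

Several ideas come from earlier work. Reducing the problem to increments over windows of locally constant length is the classical route to Kiefer's theorem; see [5, 8]. The breakdown near the fourth moment has its precedent in [6]. Reordering the weights along the sample is standard for hybrid processes (cf. [10]), and the blocking for the lower limit is the usual one for Chung-type laws (cf. [15]).

Section 2 fixes the notation and quotes the known results that we need. Section 3 contains the ratio laws, Section 4 the laws of the iterated logarithm, and Section 5 the limit distributions. The proofs are gathered in Section 6.

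## 2. Some preliminaries

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and let $\mathbb U_n$ be the empirical distribution function of the first $n$ of them. For a distribution function $G$ on $[0,1]$, put $G^{-1}(t)=\inf\{s\in[0,1]:G(s)\ge t\}$. Set

$$\alpha_n(t)=n^{1/2}(\mathbb U_n(t)-t),\qquad \beta_n(t)=n^{1/2}(\mathbb U_n^{-1}(t)-t),\qquad R_n=\alpha_n+\beta_n .$$

**Theorem 1** ([11, 18, 5]). *Almost surely, $n^{1/4}(\log n)^{-1/2}\|R_n\|/\|\alpha_n\|^{1/2}\to1$.*

The first part of the next statement is the integrated form of the inequality of [12]. The second is due to [17].

**Theorem 2.** *For each $n$, one can couple $\alpha_n$ with a Brownian bridge $B$ so that $\mathbb E\|\alpha_n-B\|\le Cn^{-1/2}\log(n+1)$. One can couple i.i.d. centered variables $\xi_1,\dots,\xi_n$ of variance $\sigma^2$ with a Wiener process $W$ so that*
$$\mathbb E\max_{k\le n}|\xi_1+\dots+\xi_k-\sigma W(k)|^3\le Cn\,\mathbb E|\xi_1|^3 .$$
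*The constant $C$ is absolute.*

**Theorem 3** ([19, Chapter 3]). *Let the constants $c_{ni}$ satisfy $\sum_{i\le n}c_{ni}=0$, $\sum_{i\le n}c_{ni}^2=1$ and $\max_i|c_{ni}|\to0$. Then $(\alpha_n,\sum_{i\le n}c_{ni}\mathbb 1_{\{U_i\le\cdot\}})$ converges weakly, in the uniform norm, to a pair of independent Brownian bridges.*

Throughout the paper, $Z,Z_1,Z_2,\ldots$ are i.i.d., independent of the $U_i$, and

$$Z\ge0,\qquad \mathbb EZ=1,\qquad 0<\sigma^2:=\operatorname{var}Z<\infty.\tag{2.1}$$

Put $T_n=Z_1+\dots+Z_n$, $M_n=\max_{i\le n}Z_i$ and

$$\mathbb U_{n,\mathscr W}(t)=T_n^{-1}\sum_{i=1}^nZ_i\mathbb 1_{\{U_i\le t\}}.$$

We take $\mathbb U_{n,\mathscr W}=\mathbb U_n$ for the finitely many $n$ with $T_n=0$. The bootstrapped empirical and quantile processes are

$$\alpha_{n,\mathscr W}=n^{1/2}(\mathbb U_{n,\mathscr W}-\mathbb U_n),\qquad \beta_{n,\mathscr W}=n^{1/2}(\mathbb U_{n,\mathscr W}^{-1}-\mathbb U_n^{-1}).$$

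Finally, let $\gamma_n=(\alpha_n,\alpha_{n,\mathscr W})$ and $\mathbf B=(B_1,\sigma B_2)$, where $B_1,B_2$ are independent Brownian bridges.

## 3. Ratio laws for the bootstrapped Bahadur-Kiefer processes

We treat four processes together:

$$\begin{aligned}
R_n^{(1)}&=R_{n,\mathscr W}=\alpha_{n,\mathscr W}+\beta_{n,\mathscr W},\\
R_n^{(2)}&=R_{n,\mathscr W}-R_n,\\
R_n^{(3)}(t)&=\alpha_{n,\mathscr W}(\mathbb U_n^{-1}(t))+\beta_{n,\mathscr W}(t),\\
R_n^{(4)}(t)&=\alpha_{n,\mathscr W}(\mathbb U_n^{-1}(t))+n^{1/2}\{\mathbb U_n(\mathbb U_{n,\mathscr W}^{-1}(t))-t\}.
\end{aligned}$$

The first two are those of (1.2) and (1.1). The third is the remainder when the bootstrap quantile is linearized at the sample quantile. The fourth is the rank version. To them we attach the functions

$$\begin{aligned}
\psi_1(x,y)&=\sigma^2|x+y|+|y|,&\qquad \psi_2(x,y)&=2|x|+2|y|+(\sigma^2-1)|x+y|,\\
\psi_3(x,y)&=(1+\sigma^2)|y|,& \psi_4(x,y)&=\sigma^2|y|.
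\end{aligned}$$

Each is Lipschitz, positively homogeneous, and at least a positive multiple of $|y|$. Put

$$a_n=n^{1/4}(\log n)^{1/2},\qquad \Delta_{n,j}=n^{1/4}(\log n)^{-1/2}\|R_n^{(j)}\|,\qquad H_{n,j}=\|\psi_j(\gamma_n)\|.$$

With $\varphi(x)=x^4/\log^2(e+x)$, consider the following conditions.

- **(C0):** $\mathbb EZ^p<\infty$ for every $0<p<4$.
- **(C1):** $\varphi(x)\mathbb P(Z>x)\to0$ as $x\to\infty$.
- **(C2):** $\mathbb E\varphi(Z)<\infty$.
- **(C3):** $\mathbb E[\varphi(Z)/\log_{(2)}(16+Z)]<\infty$.

Condition (C2) implies (C1) and (C3), and each of these implies (C0). In all the theorems below, (2.1) is in force and $j\in\{1,2,3,4\}$ is arbitrary.

The first theorem describes the competition between the Gaussian fluctuations and the largest weight.

**Theorem 3.1.** *Assume (C0). Then, almost surely,*

$$(1-o(1))\max\Big\{H_{n,j}^{1/2},\frac{M_n}{2a_n}\Big\}\le\Delta_{n,j}\le(1+o(1))\max\Big\{H_{n,j}^{1/2},\frac{M_n}{a_n}\Big\}.\tag{3.1}$$

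*Moreover,*

$$\Delta_{n,j}\big/\max\{H_{n,j}^{1/2},M_n/a_n\}\to1\quad\text{in probability}.\tag{3.2}$$

The next theorem is the bootstrap counterpart of Theorem 1.

**Theorem 3.2.** *We have*

$$\lim_{n\to\infty}\frac{n^{1/4}\,\|R_n^{(j)}\|}{(\log n)^{1/2}\,\|\psi_j(\alpha_n,\alpha_{n,\mathscr W})\|^{1/2}}=1\quad a.s.$$

*if and only if (C2) holds. If (C2) fails, the upper limit of this ratio is almost surely infinite.*

## 4. Laws of the iterated logarithm

Let $\mu_j=\max\{\psi_j(x,\sigma y):x^2+y^2=1\}$. For $j=1,2$, let $\lambda_j$ be the smallest Dirichlet eigenvalue of $-\frac12(\partial_x^2+\partial_y^2)$ in the bounded polygon

$$\mathcal D_j=\{(x,y):\psi_j(x,\sigma y)<1\}.$$

For $j=3,4$ this set is a strip, and we put $\lambda_j=\pi^2\mu_j^2/8$.

**Theorem 4.1.** *If (C3) holds, then*

$$\limsup_{n\to\infty}(\log_{(2)}n)^{-1/4}\Delta_{n,j}=(\mu_j^2/2)^{1/4}\quad a.s.\tag{4.1}$$

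*If (C3) fails, this upper limit is almost surely infinite.*

**Theorem 4.2.** *If (C1) holds, then*

$$\liminf_{n\to\infty}(\log_{(2)}n)^{1/4}\Delta_{n,j}=\lambda_j^{1/4}\quad a.s.\tag{4.2}$$

We do not claim that (C1) is necessary for (4.2).

**Corollary 4.1.** *Let $\sigma=1$ and assume (C2). The limits are as follows.*

| Process | $\psi_j(x,y)$ | Upper limit (4.1) | Lower limit (4.2) |
|---|---|---|---|
| $R_{n,\mathscr W}$ | $\lvert x+y\rvert+\lvert y\rvert$ | $(5/2)^{1/4}$ | $\lambda_1^{1/4}$ |
| $R_{n,\mathscr W}-R_n$ | $2\lvert x\rvert+2\lvert y\rvert$ | $2^{1/2}$ | $2^{1/4}\pi^{1/2}$ |
| $R_n^{(3)}$ | $2\lvert y\rvert$ | $2^{1/4}$ | $2^{-1/4}\pi^{1/2}$ |
| $R_n^{(4)}$ | $\lvert y\rvert$ | $2^{-1/4}$ | $8^{-1/4}\pi^{1/2}$ |

*Here $\mathcal D_1=\{|x|<1,\ |x+2y|<1\}$ and $5\pi^2/8\le\lambda_1\le3\pi^2/4$.*

**Remark 4.1.** The first row contradicts both bounds in (1.2), and the second contradicts (1.1). The argument in [2] uses $\|\alpha_{n,\mathscr W}-\alpha_n\|=O(n^{-1/2}\log n)$, whereas these two processes are asymptotically independent.

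Formula (5.9) of [2] defines $\beta_{n,\mathscr W}$ with the sign opposite to ours. Read literally, the process there is $2\alpha_{n,\mathscr W}-R_n^{(1)}$. By (4.1) and Lemma 6.3, its norm eventually exceeds a positive multiple of $(\log_{(2)}n)^{-1/2}$, so (1.1) and (1.2) fail under that reading too. Our sign is the one for which the first-order terms cancel.

## 5. The distributions of the sup-norms

Put $\Xi_j=\|\psi_j(\mathbf B)\|$.

**Theorem 5.1.** (i) *Suppose that $\varphi(x)\mathbb P(Z>x)\to c\in[0,\infty)$. Then*
$$\Delta_{n,j}\to_{\mathscr D}\max\{\Xi_j^{1/2},\Phi_c\},$$
*where $\Phi_c\ge0$ is independent of $\mathbf B$ and $\mathbb P(\Phi_c\le x)=\exp(-c/(16x^4))$ for $x>0$.*

(ii) *The following are equivalent: condition (C1); the convergence $\Delta_{n,j}/H_{n,j}^{1/2}\to1$ in probability; the convergence $\Delta_{n,j}\to_{\mathscr D}\Xi_j^{1/2}$.*

**Corollary 5.1.** *Let $\sigma=1$ and assume (C1). Then, for $x>0$,*
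$$\mathbb P(\Delta_{n,2}\le x)\to\mathbb P(\|B_1\|\le x^2/\sqrt8)^2 .$$
*Moreover, the quantity*
$$\sup_x\big|\mathbb P(\Delta_{n,j}\le x\mid U_1,\dots,U_n)-\mathbb P(n^{1/4}(\log n)^{-1/2}\|R_n\|\le x)\big|$$
*tends to zero almost surely for $j=4$. For $j=1$ it does not tend to zero in probability.*

Under these assumptions, therefore, the rank version estimates the law of the Bahadur-Kiefer statistic consistently and $R_{n,\mathscr W}$ does not.

## 6. Proofs

We fix $j$ and drop it from $\psi,\mu,\lambda,\Xi,\Delta_n$ and $H_n$. The letters $c,C$ denote positive constants that may depend on the law of $Z$. All $O$-terms are uniform in the space variables. Write

$$G=\mathbb U_{n,\mathscr W},\qquad u(t)=\mathbb U_n^{-1}(t),\qquad v(t)=G^{-1}(t),\qquad \rho_n=a_nH_n^{1/2},$$

$$X_n=n^{1/2}\alpha_n,\qquad A_n=n^{1/2}\alpha_{n,\mathscr W},\qquad Q_n=n^{1/2}R_n^{(j)},$$

so that $\Delta_n=\|Q_n\|/a_n$. Let

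$$S_n(t)=\sum_{i\le n}(Z_i-1)(\mathbb 1_{\{U_i\le t\}}-t),\qquad \mathbf S_n=(X_n,S_n).$$

With $\bar Z_n=T_n/n$, direct calculation gives

$$\bar Z_nA_n(t)=\sum_{i\le n}(Z_i-\bar Z_n)\mathbb 1_{\{U_i\le t\}}=S_n(t)-(\bar Z_n-1)X_n(t).\tag{6.1}$$

Let $\Sigma(k)$ be the sum of $Z_i-1$ over the indices of the $k$ smallest among $U_1,\dots,U_n$. This is a random walk independent of the $U_i$, and $S_n(t)=\Sigma(n\mathbb U_n(t))-t\Sigma(n)$. Apply the Doob and Marcinkiewicz-Zygmund inequalities to $\Sigma$, the Dvoretzky-Kiefer-Wolfowitz inequality to $X_n$, and Doob's inequality to the submartingale $\|\mathbf S_n\|$. This gives

$$\mathbb E\max_{n\le m}\|\mathbf S_n\|^q\le Cm^{q/2}\qquad\text{if }q\in\{2,3\}\text{ and }\mathbb EZ^q<\infty.\tag{6.2}$$

Since $M_n=o(n^{1/2})$ a.s., Theorem 3 and (6.1) show that

$$\gamma_n\to_{\mathscr D}\mathbf B\quad\text{conditionally on almost every sequence }(Z_i).\tag{6.3}$$

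Let $i^*$ be the first index with $Z_{i^*}=M_n$, and put $U^*=U_{i^*}$.

### Proof of Theorem 3.1

The proof uses six lemmas.

**Lemma 6.1.** *Under (2.1) alone, $\|Q_n\|\ge M_n/(2\bar Z_n)-O(\log n)$ a.s.*

*Proof.* The functions $u$ and $v$ are left-continuous. Hence, for $j=1,2$, we have $Q_n(U^*)-Q_n(U^*-)=M_n/\bar Z_n-j$.

For $j=3,4$, consider the jumps immediately to the right of $t_0=\mathbb U_n(U^*-)$. The function $A_n\circ u$ jumps by $M_n/\bar Z_n-1$. The functions $v$ and $\mathbb U_n\circ v$ are nondecreasing. The jump of $nu$ is $O(\log n)$, because the largest uniform spacing is a.s. $O(n^{-1}\log n)$. Thus $Q_n(t_0+)-Q_n(t_0)\ge M_n/\bar Z_n-O(\log n)$. In both cases, $\|Q_n\|$ is at least half of the jump. □

**Lemma 6.2.** *Let $\mathbb EZ^3<\infty$. On a suitable probability space there are partial sums $\mathbf K_n$ of i.i.d. copies of $\mathbf B$ such that $\mathbb E\max_{n\le m}\|\mathbf S_n-\mathbf K_n\|\le Cm^{7/15}$ for all $m$.*

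*Proof.* First fix $n$. By Theorem 2, couple $\alpha_n$ with $B_1$ and, independently, $\Sigma$ with $\sigma W$. Put $B_2(t)=n^{-1/2}(W(nt)-tW(n))$. The expected modulus of continuity of $W$ on $[0,n]$ at distance $d$ is at most $C((d+1)\log(n+1))^{1/2}$. Using this conditionally with $d=\|X_n\|$, we get

$$\mathbb E\sup_t|W(n\mathbb U_n(t))-W(nt)|\le Cn^{1/4}(\log(n+1))^{1/2}.$$

Hence $\mathbb E\|\mathbf S_n-n^{1/2}\mathbf B\|\le Cn^{1/3}$. By sampling from conditional laws, we may write $n^{1/2}\mathbf B$ as a sum of $n$ i.i.d. copies of $\mathbf B$.

Use this coupling independently on consecutive blocks of lengths $k^4$, $k\ge1$. The first $m$ indices meet $r\le Cm^{1/5}$ blocks. The expected coupling errors add up to at most $C\sum_{k\le r}k^{4/3}\le Cr^{7/3}$. By (6.2) and its Gaussian analogue, the largest fluctuation of either sum inside one of these blocks has expectation at most $C(\sum_{k\le r}k^6)^{1/3}\le Cr^{7/3}$. □

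Whenever (C0) is assumed, we work on this space. Markov's inequality gives

$$\mathbb P\Big(\max_{n\le m}\|\mathbf S_n-\mathbf K_n\|>m^{29/60}\Big)\le Cm^{-1/60}.\tag{6.4}$$

Apply the Borel-Cantelli lemma along powers of two. Since $\|\mathbf K_n\|$ and $|T_n-n|$ are a.s. $O((n\log n)^{1/2})$, (6.1) yields

$$\|n^{1/2}\gamma_n-\mathbf S_n\|=O(\log n),\qquad \|\gamma_n-n^{-1/2}\mathbf K_n\|=O(n^{-1/60})\quad a.s.\tag{6.5}$$

The Gaussian tail bounds for the supremum and the modulus of continuity of a Brownian bridge then give, almost surely,

$$\|\gamma_n\|=O((\log n)^{1/2}),\qquad \sup_{|s-t|\le2(\log n)^{-3}}|\gamma_n(s)-\gamma_n(t)|=O(1/\log n).\tag{6.6}$$

**Lemma 6.3.** *We have $x^2\log\mathbb P(\Xi\le x)\to-\lambda$ as $x\downarrow0$. Under (C0), almost surely, $\|\mathbf S_n\|=O((n\log_{(2)}n)^{1/2})$ and*

$$\limsup_n\,(\log_{(2)}n)^{-1/2}H_n=\mu/\sqrt2,\qquad \liminf_n\,(\log_{(2)}n)^{1/2}H_n\ge\lambda^{1/2}.$$

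*Proof.* Let $j\in\{1,2\}$. Write $\mathbf B(t)=\mathbf W(t)-t\mathbf W(1)$, where $\mathbf W=(W_1,\sigma W_2)$ with independent Wiener processes $W_1,W_2$. Then $\mathbf B$ is independent of $\mathbf W(1)$. Fix $\epsilon>0$ and put

$$p(x)=\mathbb P(\|\psi(\mathbf W)\|<x),\qquad p_\epsilon(x)=\mathbb P(\|\psi(\mathbf W)\|<x,\ |\mathbf W(1)|<\epsilon x).$$

The domain $\mathcal D_j$ is bounded and connected. By scaling and the eigenfunction expansion of Brownian motion killed on leaving it, both $x^2\log p(x)$ and $x^2\log p_\epsilon(x)$ tend to $-\lambda$. Since $\psi$ is Lipschitz,

$$p_\epsilon(x)\le\mathbb P(\Xi\le(1+C\epsilon)x),\qquad \mathbb P(\Xi\le x)\,\mathbb P(|\mathbf W(1)|<\epsilon x)\le p((1+C\epsilon)x).$$

The first assertion follows on letting $\epsilon\downarrow0$. For $j=3,4$, the same argument applies to the second coordinate alone.

By [13], the sequence $\mathbf K_n/(2n\log_{(2)}n)^{1/2}$ is a.s. relatively compact in the uniform norm. Its limit points are the pairs $(f_1,\sigma f_2)$ for which $f=(f_1,f_2)$ is absolutely continuous, vanishes at $0$ and $1$, and satisfies $\int|f'|^2\le1$. The values of such functions $f$ fill the closed disc of radius $1/2$. With (6.5), this gives the bound on $\|\mathbf S_n\|$ and the upper limit.

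For the lower limit, take $n_k=\lfloor\exp(k/(\log k)^4)\rfloor$. Then $\log_{(2)}n_k\sim\log k$ and $n_{k+1}/n_k-1=O((\log k)^{-4})$. By the first assertion and Lévy's inequality,

$$\mathbb P\big(\|\psi(\mathbf K_{n_k})\|\le(1-\epsilon)(\lambda n_k/\log k)^{1/2}\big)=k^{-(1-\epsilon)^{-2}+o(1)},$$

$$\mathbb P\Big(\max_{n_k\le n\le n_{k+1}}\|\mathbf K_n-\mathbf K_{n_k}\|>\epsilon(n_k/\log k)^{1/2}\Big)\le Ce^{-c\epsilon^2(\log k)^3}.$$

Both bounds are summable for $0<\epsilon<1$, and (6.5) completes the proof. □

Assume (C0) for the rest of the proof of Theorem 3.1. Then $M_n=o(n^{1/3})$ a.s., and Lemma 6.3 shows that

$$n^{1/4}=o(\rho_n)\quad a.s.\tag{6.7}$$

Let $N$ be the power of two with $N\le n<2N$. Put

$$\tau=N^{1/5},\qquad h=N^{-1/2}\log N,\qquad \delta=1/\lceil N^{1/2}\log N\rceil,\qquad \eta_i=Z_i\wedge\tau-\mathbb E(Z\wedge\tau).$$

Write $\chi_s=\mathbb 1_{[0,s]}$. For a triple $z=(t,u,v)\in[0,1]^3$, define

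$$f_z=\begin{cases}\chi_u-\chi_v,&j=1,3,\\ 2\chi_u-\chi_v-\chi_t,&j=2,\\ 0,&j=4,\end{cases}\qquad g_z=\chi_w-\chi_v,\qquad w=\begin{cases}t,&j=1,2,\\ u,&j=3,4.\end{cases}$$

The function $\psi$ arises from the identity

$$\int_0^1f_z^2+\sigma^2\int_0^1g_z^2=\psi(t-u,u-v).\tag{6.8}$$

It is immediate for $j\neq2$, and for $j=2$ it follows from the parallelogram law. Set

$$L_n(z)=\sum_{i\le n}\Big\{f_z(U_i)-\int_0^1f_z+\eta_ig_z(U_i)\Big\},\qquad s_n(z)=\{n\psi(t-u,u-v)\log n\}^{1/2},$$

and $z_n(t)=(t,u(t),v(t))$.

**Lemma 6.4.** *Almost surely, the following hold as $n\to\infty$.*

(a) *If $z-z'=O(\delta)$, then $L_n(z)-L_n(z')$ and $s_n(z)-s_n(z')$ are $O(n^{1/4})$.*

(b) *We have $|t-u(t)|+|t-v(t)|=o(h)$. For $|t'-t|\le(\log N)^{-3}$,*
$$(t-u(t),\,u(t)-v(t))=n^{-1/2}\gamma_n(t')+O(\delta).$$

(c) *We have $Q_n(t)=L_n(z_n(t))+D_n(t)+O(n^{1/4})$, where*
$$D_n(t)=\sum_{i\le n}(Z_i-\tau)_+\{g_{z_n(t)}(U_i)+\theta(t)\mathbb 1_{\{U_i=v(t)\}}\}.$$
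*Here $\theta(t)\in[0,1]$, and $\theta(t)=0$ if $G(v(t))=t$. At most one $i\le n$ satisfies both $Z_i>\tau$ and $|U_i-t|\le h$, and*
$$|D_n(t)|\le\max\{Z_i:i\le n,\ |U_i-t|\le h\}.$$

*Proof.* Let $Y_n(t)=\sum_{i\le n}\eta_i\mathbb 1_{\{U_i\le t\}}$. We claim that a.s., for large $n$ and all $s,t$,

$$|X_n(t)-X_n(s)|+|Y_n(t)-Y_n(s)|\le C\{(n|t-s|\log n)^{1/2}+n^{1/5}\log n\}.\tag{6.9}$$

If $C$ is large, Bernstein's inequality bounds the probability of failure by $n^{-4}$ for each pair of multiples of $1/n$. The same inequality shows that eventually every cell of this grid contains $O(\log n)$ observations, and each observation contributes $O(\tau)$. This proves (6.9).

Now $L_n(z)$ is a fixed linear combination of the values of $X_n$ and $Y_n$ at the coordinates of $z$. Also $n\delta\log n=O(n^{1/2})$, and $\psi$ is Lipschitz. This gives (a).

Put $e'=n(\mathbb U_n(u)-t)\in[0,1]$ and $e=n(G(v)-t)$, with $u=u(t)$ and $v=v(t)$. For $t>0$, the point $v$ is an observation $U_i$ with $Z_i>0$, and $e=\theta(t)Z_i/\bar Z_n$ for some $\theta(t)\in[0,1]$. Put $\theta(0)=0$. By the definitions,

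$$n(t-u)=X_n(u)-e',\qquad n(t-v)=X_n(v)+A_n(v)-e,\qquad n(\mathbb U_n(v)-t)=e-A_n(v).\tag{6.10}$$

Since $e=O(n^{1/3})$, assertion (b) follows from (6.6).

Substituting (6.10) into each of the four definitions gives, with $z=z_n(t)$,

$$Q_n(t)=\int f_z\,dX_n+\bar Z_n^{-1}\sum_{i\le n}(Z_i-\bar Z_n)g_z(U_i)+e+O(1).$$

Both $\bar Z_n-1$ and $1-\mathbb E(Z\wedge\tau)$ are $O(n^{-2/5})$. Hence

$$Z_i-\bar Z_n=\eta_i+(Z_i-\tau)_++O(n^{-2/5}).$$

By (b), $g_z$ vanishes outside $[t-h,t+h]$. By (6.9), this interval contains $O(n^{1/2}\log n)$ observations, and $\sum_i\eta_ig_z(U_i)=O(n^{1/4}\log n)$.

The expected number of pairs $i<k\le2N$ with $Z_i\wedge Z_k>\tau$ and $|U_i-U_k|\le2h$ is at most

$$8N^2h\,\mathbb P(Z>\tau)^2\le N^{-1/10+o(1)}.$$

This is summable over powers of two, so eventually there is no such pair. The factors $\bar Z_n^{-1}$ can therefore be replaced by $1$ at a cost $O(1)$, and the representation in (c) follows. Finally, $|g_z|\le1$ and $g_z(v)\in\{-1,0\}$, so each expression in braces in $D_n(t)$ lies in $[-1,1]$. □

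Call $z$ a *grid triple* if its coordinates are multiples of $\delta$ and $|t-u|\vee|t-v|\le h$. Call $U_i$ *exceptional* if $i\le2N$ and $Z_i>N^{1/4}$. By (C0), the expected number of exceptional points is at most $N^{o(1)}$.

**Lemma 6.5.** *Let $\epsilon>0$. Almost surely, for large $n$, every grid triple satisfies*
$$|L_n(z)|\le(1+\epsilon)s_n(z)+N^{1/4}.$$
*If in addition $t$ is within $2h$ of an exceptional point, then $|L_n(z)|\le\epsilon s_n(z)+2N^{1/4}$.*

*Proof.* Fix $y,\kappa>0$. For $m\in[N,2N)$ put $x=ys_m(z)+N^{1/4}$. The summands of $L_n(z)$ are centered and are $O(\tau)$. Since $\operatorname{var}\eta_i\le\sigma^2$, (6.8) shows that their total variance for $n\le(1+\kappa)m$ is at most $(1+\kappa)x^2/(y^2\log m)$. Also $\tau x\le N^{-1/20}x^2$.

By the maximal form of Bernstein's inequality, the probability that $|L_n(z)|>x$ for some $n<2N$ in $[m,(1+\kappa)m]$ is at most $N^{-y^2/(2+2\kappa)+o(1)}$. Boundedly many such ranges cover $[N,2N)$, and $\kappa$ is arbitrary. Thus, uniformly in $z$,

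$$\mathbb P\big(|L_n(z)|>ys_n(z)+N^{1/4}\text{ for some }n\in[N,2N)\big)\le N^{-y^2/2+o(1)}.\tag{6.11}$$

There are $O(N^{1/2}\log^5N)$ grid triples. Taking $y=1+\epsilon$ and summing over them and over $N$ proves the first claim.

The bound (6.11) remains true if the $i$th summand is replaced by zero. This changes $L_n$ by $O(\tau)$ and makes it independent of $(U_i,Z_i)$. Given $U_i$, only $O(\log^6N)$ grid triples have $|t-U_i|\le2h$. So the second claim fails for some $n\in[N,2N)$ with probability at most

$$2N\,\mathbb P(Z>N^{1/4})\,O(\log^6N)\,N^{-\epsilon^2/2+o(1)}\le N^{-\epsilon^2/2+o(1)}.$$

This too is summable over powers of two. □

Partition $[0,1]$ into $\lceil\log^3N\rceil$ intervals $J$ of equal length. The next lemma holds for all window lengths at once, so it can later be applied to lengths that depend on the data.

**Lemma 6.6.** *Let $0<\epsilon<1$. Almost surely, for large $n$, the following holds. For every $J$ and every $(p,q)\in(\delta\mathbb Z)^2$ with $|p|\vee|p+q|\le h$ and $\psi(p,q)\ge\delta$, there is $t\in J$, farther than $h$ from every exceptional point, such that*
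$$L_n(t,t-p,t-p-q)\ge(1-\epsilon)\{n\psi(p,q)\log n\}^{1/2}.$$

*Proof.* Choose $r\ge cN^{1/2}(\log N)^{-4}$ disjoint intervals $[t_k-h,t_k+h]\subset J$. Put $z_k=(t_k,t_k-p,t_k-p-q)$ and $s=\{n\psi(p,q)\log n\}^{1/2}$, so that $s\ge cn^{1/4}$. Let $\Pi$ be an independent Poisson variable of mean $n$. The variables

$$\widetilde L_k=\sum_{i\le\Pi}\{f_{z_k}(U_i)+\eta_ig_{z_k}(U_i)\}-n\int_0^1f_{z_k},\qquad k\le r,$$

are i.i.d., and they equal $L_n(z_k)$ on $\{\Pi=n\}$.

Let $\xi=f_{z_1}(U_1)+\eta_1g_{z_1}(U_1)$. By (6.8), $\mathbb E\xi^2=(1+o(1))\psi(p,q)$. For fixed real $y$ and $\vartheta=y(\log n)/s$, we have $\vartheta\xi=O(n^{-1/20}\log n)$. Therefore

$$\log\mathbb Ee^{\vartheta\widetilde L_1}=n\mathbb E(e^{\vartheta\xi}-1-\vartheta\xi)=(y^2/2+o(1))\log n,$$

uniformly in $(p,q)$. The Gärtner-Ellis theorem with speed $\log n$ applies along every sequence of admissible pairs. Hence, uniformly,

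$$\mathbb P(\widetilde L_1>(1-\epsilon)s)\ge n^{-(1-\epsilon)^2/2-o(1)}.$$

The number of $k$ with $\widetilde L_k>(1-\epsilon)s$ is thus binomial with mean at least $n^{\epsilon/2}$ for large $n$. It is smaller than $n^{\epsilon/2}/2$ with probability at most $\exp(-n^{\epsilon/2}/8)$. Conditioning on $\Pi=n$ multiplies this bound by at most $Cn^{1/2}$. The result is summable over $n$ and over the $O(\log^7N)$ choices of $(J,p,q)$.

By Markov's inequality and the Borel-Cantelli lemma along powers of two, there are eventually at most $N^{\epsilon/4}$ exceptional points. Each lies in at most one of the chosen intervals. So some successful interval contains none of them. □

We can now prove (3.1). By Lemma 6.4(b), $z_n(t)$ is within $O(\delta)$ of a grid triple, and $s_n(z_n(t))\le\rho_n+O(n^{1/4})$. If $t$ is farther than $h$ from all exceptional points, then $|D_n(t)|\le N^{1/4}$, and Lemmas 6.4 and 6.5 give

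$$|Q_n(t)|\le(1+\epsilon)\rho_n+O(n^{1/4}).$$

If $t$ is within $h$ of an exceptional point, they give

$$|Q_n(t)-D_n(t)|\le\epsilon\rho_n+O(n^{1/4}).\tag{6.12}$$

Since $|D_n|\le M_n$, the upper bound in (3.1) follows from (6.7).

For the lower bound, choose $t'$ with $\psi(\gamma_n(t'))\ge H_n-1/\log n$, and let $J$ contain $t'$. Let $(p,q)$ be a point of $(\delta\mathbb Z)^2$ nearest to $n^{-1/2}\gamma_n(t')$. Then $\psi(p,q)=n^{-1/2}H_n+O(\delta)$. By (6.6) and Lemma 6.3, this pair is admissible in Lemma 6.6 for large $n$.

At the point $t$ supplied by that lemma, Lemma 6.4 gives $z_n(t)=(t,t-p,t-p-q)+O(\delta)$ and $|D_n(t)|\le N^{1/4}$. Hence $Q_n(t)\ge(1-\epsilon)\rho_n-O(n^{1/4})$. Together with Lemma 6.1 and (6.7), this proves (3.1).

For (3.2), it suffices to show that, with probability tending to one,

$$\|Q_n\|\ge M_n-\epsilon\rho_n-O(n^{1/4}).\tag{6.13}$$

This is trivial if $M_n\le N^{1/4}$, so suppose that $U^*$ is exceptional. The points $t_-=G(U^*-)$ and $t_+=G(U^*)$ are within $h$ of $U^*$, by (6.6). Moreover $v(t_-)<U^*=v(t_+)$ and $\theta(t_+)=0$. Write $w(t)=t$ for $j=1,2$ and $w(t)=u(t)$ for $j=3,4$. Lemma 6.4(c) gives

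$$D_n(t_-)=(M_n-\tau)\mathbb 1_{\{U^*\le w(t_-)\}},\qquad D_n(t_+)=-(M_n-\tau)\mathbb 1_{\{w(t_+)<U^*\}}.$$

So (6.12) implies (6.13) unless $w(t_-)<U^*\le w(t_+)$. For $j=1,2$, this last event forces $|\alpha_n(U^*)+\alpha_{n,\mathscr W}(U^*)|\le n^{1/2}M_n/T_n$. For $j=3,4$, it means that $t_-\le\mathbb U_n(U^*-)<t_+$, which forces $|\alpha_{n,\mathscr W}(U^*)|\le n^{1/2}M_n/T_n+n^{-1/2}$. Both bounds tend to zero a.s.

Replace $U_{i^*}$ in the sample by a fresh uniform variable, and call the resulting process $\gamma_n'$. Since $i^*$ depends only on the weights, $U^*$ is uniform, and $\gamma_n'$ is independent of $U^*$ and has the law of $\gamma_n$. Also $\|\gamma_n'-\gamma_n\|=O(M_n/n^{1/2})\to0$. By (6.3), $\gamma_n(U^*)$ converges in law to the value of $\mathbf B$ at an independent uniform point. This limit has a planar density, so the event above has probability tending to zero. This proves (3.2). □

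### Proof of Theorem 3.2

Condition (C2) gives $M_n=o(a_n)$ a.s. This is not enough, because $H_n$ is not bounded away from zero. We must show that large weights and small values of $H_n$ rarely occur together.

**Lemma 6.7.** *If $\mathbb EZ^3<\infty$ and $x\ge N^{-1/12}$, then*
$$\mathbb P\Big(\min_{N/2\le n\le2N}\|S_n\|\le xN^{1/2}\Big)\le Cx^3 .$$

*Proof.* We may assume $x\le1$. Fix $n$ in the given range. For $0\le l\le15$, let $V_l$ be the sum of $Z_i-1$ over those $i\le n$ with $l/16<U_i\le(l+1)/16$. Then $|V_l-V_0|\le4\|S_n\|$. Given the $U_i$, these sums are independent. Outside an event of probability $Ce^{-cN}$, each has at least $n/32$ terms. Conditioning also on $V_0$ and using the Berry-Esseen theorem, we obtain

$$\mathbb P(\|S_n\|\le2xN^{1/2})\le C(x+N^{-1/2})^{15}+Ce^{-cN}\le Cx^{15}.$$

Split the range of $n$ into $O(x^{-12})$ runs, each of length at most $x^{12}N$. By (6.2) with $q=3$, the probability that $S_n$ moves by more than $xN^{1/2}$ in norm during a given run is at most $Cx^{15}$. Apply the previous bound at the start of each run and sum over the runs. □

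Assume (C2). For $N=2^k$, put $\Lambda_N=N^{-1/2}\min_{N\le n<2N}\|S_n\|$. Fix $0<\epsilon<1$. By Lemma 6.7 and (C2), almost surely for large $k$,

$$\Lambda_N>k^{-1/2},\qquad M_{2N}\le\epsilon a_N\le N^{1/3}.\tag{6.14}$$

By (6.5), it follows that $H_n\ge c\Lambda_N$ for $N\le n<2N$. In view of (3.1), it is enough to prove that $M_{2N}\le\epsilon a_N\Lambda_N^{1/2}$ eventually.

Suppose that this inequality fails while (6.14) holds. Then $\Lambda_N<1$, so $4^{-l-1}<\Lambda_N\le4^{-l}$ for some integer $l\ge0$ with $4^{-l}>k^{-1/2}$. Hence some $i\le2N$ satisfies

$$\epsilon2^{-l-1}a_N<Z_i\le N^{1/3},\qquad \Lambda_N\le4^{-l}.\tag{6.15}$$

Delete $(U_i,Z_i)$ from the sequence, and let $S'_m$ be the sums built from the remaining pairs. They are independent of $Z_i$. On (6.15), each $S_n$ is within $N^{1/3}$ of $S'_n$ or of $S'_{n-1}$. Thus, for large $k$,

$$\min_{N/2\le m\le2N}\|S_m'\|\le2\cdot4^{-l}N^{1/2}.$$

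By Lemma 6.7, the probability that (6.15) holds for some $i$ is at most

$$C\,2^{-6l}\,N\,\mathbb P(Z>\epsilon2^{-l-1}a_N).$$

The function $\varphi$ is increasing, $\varphi(a_N)\sim16N$, and $\varphi(yx)\le y^4\varphi(x)$ for $y\ge1$. Therefore

$$\sum_k2^k\,\mathbb P(yZ>a_{2^k})\le C\,\mathbb E\varphi(yZ)\le Cy^4\,\mathbb E\varphi(Z),\qquad y\ge1.$$

Taking $y=2^{l+1}/\epsilon$, we see that the above probabilities have a sum over $k$ and $l$ of at most $C\epsilon^{-4}\sum_l2^{-2l}<\infty$. The Borel-Cantelli lemma proves sufficiency.

Now suppose that (C2) fails, and fix $y,b>0$. Since $\varphi(ya_n)\sim16y^4n$, the numbers $p_n=\mathbb P(Z>ya_n)$ have infinite sum. Let $F_n=\{\|\mathbf S_{n-1}\|\le bn^{1/2}\}$. By (6.2) with $q=2$, $\mathbb P(F_n^c)\le C/b^2$. Fatou's lemma, applied to $\sum_{n\le m}p_n\mathbb 1_{F_n^c}/\sum_{n\le m}p_n$, gives

$$\mathbb P\Big(\sum_np_n\mathbb 1_{F_n}<\infty\Big)\le C/b^2 .$$

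By Lévy's conditional Borel-Cantelli lemma, the events $F_n\cap\{Z_n>ya_n\}$ occur infinitely often with probability at least $1-C/b^2$. For large such $n$, (6.1) and $Z_n=o(n^{1/2})$ give $H_n\le C(b+1)$, while Lemma 6.1 gives $\Delta_n\ge y/3$. Letting $y\to\infty$ and then $b\to\infty$ shows that $\limsup\Delta_n/H_n^{1/2}=\infty$ a.s. □

### Proof of Theorem 4.1

Let $b_n=a_n(\log_{(2)}n)^{1/4}$. For each $y>0$, we have $\varphi(yb_n)/\log_{(2)}(16+yb_n)\sim16y^4n$. Hence $\sum_n\mathbb P(Z>yb_n)$ converges for every $y$ if (C3) holds, and diverges for every $y$ otherwise.

In the first case $M_n=o(b_n)$ a.s., and (4.1) follows from (3.1) and Lemma 6.3. In the second case $\limsup M_n/b_n=\infty$ a.s., and Lemma 6.1 applies. □

### Proof of Theorem 4.2

By (3.1) and Lemma 6.3, the lower limit is at least $\lambda^{1/4}$. For the opposite inequality, fix $\epsilon>0$ and put

$$n_k=k^{2k},\qquad y_k=\epsilon a_{n_k}(\log k)^{-1/4},\qquad x_k=(\lambda n_k/\log k)^{1/2}.$$

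Then $\log_{(2)}n_k\sim\log k$ and $n_{k-1}/n_k\le k^{-2}$. Since $\varphi(y_k)\sim16\epsilon^4n_k/\log k$, condition (C1) gives

$$n_k\mathbb P(Z>y_k)=o(\log k).\tag{6.16}$$

Thus $\sum_k\mathbb P(M_{n_{k-1}}>y_k)<\infty$. Also $\|\mathbf S_{n_{k-1}}\|=o(x_k)$ a.s., by Lemma 6.3.

Consider the independent events

$$E_k=\Big\{\max_{n_{k-1}<i\le n_k}Z_i\le y_k\Big\}\cap\big\{\|\psi(\mathbf S_{n_k}-\mathbf S_{n_{k-1}})\|\le(1+2\epsilon)x_k\big\}.$$

By (6.16), the first event in this intersection has probability $k^{-o(1)}$. The conditional law of the block given this event is obtained by redrawing every weight that exceeds $y_k$ from the law of $Z$ given $Z\le y_k$. The redrawing changes the block sum, in norm, by at most $\sum_{i\le n_k}Z_i\mathbb 1_{\{Z_i>y_k\}}$. The mean of this bound is at most $n_ky_k^{-5/2}\mathbb EZ^{7/2}=O(n_k^{3/8})$, so it exceeds $n_k^{7/16}$ with probability $O(n_k^{-1/16})$.

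By (6.4) and Lemma 6.3, the conditional probability of the second event is therefore at least

$$\mathbb P\big(\Xi\le(1+\epsilon)(\lambda/\log k)^{1/2}\big)-O(n_k^{-1/60})=k^{-(1+\epsilon)^{-2}+o(1)}.$$

Hence $\sum_k\mathbb P(E_k)=\infty$, and a.s. infinitely many $E_k$ occur. For large such $k$ we have $M_{n_k}\le y_k$ and, by (6.5), $H_{n_k}\le(1+3\epsilon)(\lambda/\log k)^{1/2}$. By (3.1), the lower limit in (4.2) is at most $\max\{(1+3\epsilon)^{1/2}\lambda^{1/4},\epsilon\}$. Let $\epsilon\downarrow0$. □

### Proof of Corollary 4.1

For $\sigma=1$ we have $\psi_1=\max\{|x|,|x+2y|\}$, so $\mu_1=\sqrt5$. The domain $\mathcal D_1$ lies in a strip of half-width $1/\sqrt5$, whence $\lambda_1\ge5\pi^2/8$. The test function $\cos(\pi x/2)\cos(\pi(x+2y)/2)$ has Rayleigh quotient $3\pi^2/4$, which gives the upper bound.

The domain $\mathcal D_2$ is a square of side $1/\sqrt2$, so $\mu_2=2\sqrt2$ and $\lambda_2=2\pi^2$. Finally, $\mu_3=2$ and $\mu_4=1$. □

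### Proof of Theorem 5.1

The hypothesis of (i) implies (C0) and $n\mathbb P(Z>xa_n)\to c/(16x^4)$. Thus $M_n/a_n\to_{\mathscr D}\Phi_c$. Since (6.3) holds conditionally on the weights, $(H_n,M_n/a_n)$ converges in law to $(\Xi,\Phi_c)$ with independent coordinates. Now (3.2) proves (i).

In (ii), condition (C1) implies the convergence of the ratio by (3.2), since $M_n/a_n\to0$ in probability and $\Xi>0$ a.s. The convergence of the ratio implies $\Delta_n\to_{\mathscr D}\Xi^{1/2}$ by (6.3).

Suppose finally that $\Delta_n\to_{\mathscr D}\Xi^{1/2}$, but that $\varphi(x_k)\mathbb P(Z>x_k)\ge c_0>0$ along some sequence $x_k\to\infty$. Fix $y\ge1$, and let $n_k$ be the largest integer with $3ya_{n_k}\le x_k$. Then $\varphi(x_k)\sim16(3y)^4n_k$. So for large $k$,

$$\mathbb P(M_{n_k}>3ya_{n_k})\ge1-\exp(-c_1y^{-4}),$$

where $c_1>0$ does not depend on $y$. Lemma 6.1 and the portmanteau theorem give $\mathbb P(\Xi\ge y^2)\ge1-\exp(-c_1y^{-4})$ for all $y\ge1$. This contradicts the Gaussian bound $\mathbb P(\Xi\ge y^2)\le Ce^{-cy^4}$. □

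### Proof of Corollary 5.1

We have $\Xi_2=2\max\{\|B_1+B_2\|,\|B_1-B_2\|\}$, and $(B_1\pm B_2)/\sqrt2$ are independent Brownian bridges. This gives the first claim.

The process $R_n^{(4)}$ depends only on the weights listed in increasing order of the observations, so it is independent of $(U_1,\dots,U_n)$. By Theorems 1 and 5.1, both $\Delta_{n,4}$ and $n^{1/4}(\log n)^{-1/2}\|R_n\|$ converge in law to $\|B_1\|^{1/2}$. This variable has a continuous distribution function, which settles the case $j=4$.

For $j=1$, convergence to zero in probability would imply, on taking expectations, that $\Xi_1$ has the law of $\|B_1\|$. This is impossible, because $\Xi_1\ge\|B_1+2B_2\|$ and the right side has the law of $\sqrt5\,\|B_1\|$. □
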